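# The basic facets of the replacement polytope: A short proof by rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

In opportunistic replacement, parts with limited lives share the fixed cost of each maintenance occasion. Almgren et al. established that their integer model of this problem has the integrality property once the occasions are fixed. They also showed that, if every life limit is at least two time steps, the replacement polytope is full-dimensional and every necessary constraint of the model defines a facet. We give a short, self-contained proof of these results. A classical rounding formula yields the integrality property. It also allows us to work with fractional schedules, so that one dimension count settles all four families of facets. Separately, we correct the range of life limits for which a further inequality of Almgren et al. defines a facet.

## Introduction

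Each visit of an aircraft engine to the workshop carries a large fixed cost. It can therefore pay to replace a part early, during a visit that another part has made unavoidable. Almgren, Andréasson, Anevski, Patriksson, Strömberg, and Svensson [1] describe this trade-off by a binary linear program.

Their main mathematical result concerns the strength of that program. Fixing the maintenance occasions leaves an integral polytope. Moreover, when all life limits are at least two, the convex hull of the feasible schedules is full-dimensional and each necessary constraint defines one of its facets. In [1] these assertions are Lemma 4 and Propositions 5–9.

In this note we prove all of them by a simpler argument. We first keep the workshop open at every time step. The model is then an exact linear description, so a single fractional point certifies each facet. We then close the workshop at one time step at a time, which supplies the remaining dimensions.

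## 1 Background

### 1.1 Earlier work

In [1], integrality is derived from the partition criterion for total unimodularity and the integrality theorem for totally unimodular systems. The dimension is found by a separate test of affine independence. The life limit constraints are shown to define facets by inserting nine schedules, or families of schedules, into an argument that determines the coefficients of an unknown equation. The proofs for the other three families are omitted, with a reference to the same technique.

The results reappear in the journal article [2], along with an NP-hardness theorem and further facets. An extension to individual component lives is studied in [7]. We describe these two articles from their abstracts, and our detailed comparison is with [1]. We know of no earlier proof of the facet result along the lines given here.

Our tools are classical. The rounding formula is Madow's systematic sampling [5]. Randomized rounding along cumulative sums is also familiar from the closely related joint replenishment problem [3, 4]. Certifying a facet by a point at which only one inequality is tight is a textbook device, and Lemma 1 is the dimension count behind sequential lifting [6, 8]. The schedules called $v^t$ below occur in the proof of [1, Proposition 5].

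### 1.2 Scope and outline

Our contribution is to deduce the facet result from the integrality property, which is not used for that purpose in [1]. The resulting proof needs no total unimodularity, no linear system, and no elimination of coefficients. It makes no case distinctions at the ends of a life interval, and it relies on no cited theorem.

Section 2 states the model. The main result consists of Lemma 2 and Proposition 3, and its complete proof occupies Sections 3.1 and 3.2. Section 3.3, which is not needed for that proof, corrects the supplementary Proposition 11 of [1].

## 2 The deterministic replacement model

Let $\mathcal N=\{1,\dots,N\}$ be the set of parts. Replacements may take place at the times $1,\dots,n$, where $n=T-1$ in the notation of [1]. Part $i$ has a life limit $T_i\in\{1,\dots,n\}$, and an *$i$-window* is a set of $T_i$ consecutive times. The variable $x_{it}$ indicates that part $i$ is replaced at time $t$, and $z_t$ indicates a maintenance occasion at time $t$. For all parts $i$, times $t$, and $i$-windows $W$, the constraints are

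$$\sum_{t\in W}x_{it}\ge 1, \tag{1}$$

$$x_{it}\le z_t, \tag{2}$$

$$z_t\le 1, \tag{3}$$

$$x_{it}\ge 0. \tag{4}$$

A *schedule* is an integer, and hence binary, solution $(x,z)$ of (1)–(4). The set of schedules is denoted by $S$, and the *replacement polytope* is $\operatorname{conv}S\subseteq\mathbb R^{Nn+n}$.

We call $(x_{i1},\dots,x_{in})$ *row $i$* of $x$. To *cancel* time $t$ is to set $z_t$ and all $x_{it}$, $i\in\mathcal N$, to zero. We write $\mathbf 1$ for a vector of ones and $e_t$ for a unit vector in $\mathbb R^n$. For fixed occasions $z\in\{0,1\}^n$, let

$$Q(z)=\{\,x\in\mathbb R^{Nn}\mid x \text{ satisfies (1), and } 0\le x_{it}\le z_t \text{ for all } i,t\,\}.$$

## 3 The replacement polytope

### 3.1 Polyhedral preliminaries

The dimension of a set is that of its affine hull. The *face* defined by a valid inequality consists of the points of the polytope at which the inequality is tight. It is a *facet* if its dimension is one less than that of the polytope.

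For $F\subseteq\operatorname{conv}S$, let $F_1=\{\,x\mid (x,\mathbf 1)\in F\,\}$. We call a time $t$ *free for $F$* if $F$ contains a point with $z=\mathbf 1-e_t$.

**Lemma 1 (dimension count).** *If $F_1\neq\emptyset$ and $k$ times are free for $F$, then $\dim F\ge\dim F_1+k$.*

**Proof.** Start from $F_1\times\{\mathbf 1\}$. For each free time $t$ in turn, add a point of $F$ with $z=\mathbf 1-e_t$. The new point has $z_t=0$ and all earlier points have $z_t=1$, so the dimension increases by one. □

### 3.2 Integrality, dimension, and the basic facets of conv *S*

**Lemma 2 (integrality for fixed occasions).** *For every $z\in\{0,1\}^n$, the polytope $Q(z)$ is the convex hull of its binary points.*

**Proof.** Let $x\in Q(z)$, and put $\sigma_{it}=x_{i1}+\dots+x_{it}$, with $\sigma_{i0}=0$. For $\theta\in[0,1)$ define

$$y_{it}(\theta)=\lfloor\sigma_{it}+\theta\rfloor-\lfloor\sigma_{i,t-1}+\theta\rfloor .$$

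This is the number of integers in the interval $(\sigma_{i,t-1}+\theta,\ \sigma_{it}+\theta]$. The interval has length $x_{it}\le z_t$, so $y_{it}(\theta)$ is binary and at most $z_t$. The intervals belonging to an $i$-window join into a half-open interval of length at least one, which contains an integer. Thus $y(\theta)$ is a binary point of $Q(z)$.

Since $\int_0^1\lfloor\sigma+\theta\rfloor\,d\theta=\sigma$ for every real $\sigma$, we have $x=\int_0^1y(\theta)\,d\theta$. This is a convex combination of the finitely many values of $y$. □

**Proposition 3 (dimension and basic facets).** *Suppose that $T_i\ge2$ for all $i\in\mathcal N$. Then $\operatorname{conv}S$ has dimension $Nn+n$. Every inequality* (1), (2), *and* (3) *defines a facet of it, as does every inequality* (4) *with $T_i\ge3$.*

**Proof.** Let $F$ be $\operatorname{conv}S$ or the face defined by one of the listed inequalities. Each such face lies in a hyperplane, so only lower bounds on the dimensions are needed. We obtain them from Lemma 1.

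*Step 1: the dimension of $F_1$.* Let $Q=Q(\mathbf 1)$, which is described by (1) and $0\le x_{it}\le1$. By Lemma 2, $Q\times\{\mathbf 1\}\subseteq\operatorname{conv}S$. The point with all entries $2/3$ satisfies every inequality of $Q$ strictly, since its window sums are at least $4/3$. Hence $\dim F_1=Nn$ when $F$ is $\operatorname{conv}S$ or is defined by (3).

For each of the other inequalities, change this point into a point $p$ as follows.

| Inequality | Change | Why the (other) $r$-windows have sum greater than 1 |
|---|---|---|
| $x_{rs}\le z_s$ | $p_{rs}=1$ | No entry has decreased. |
| $x_{rs}\ge0$, where $T_r\ge3$ | $p_{rs}=0$ | Each still has two entries equal to $2/3$. |
| $\sum_{t\in W}x_{rt}\ge1$ | $p_{rt}=1/T_r$ for $t\in W$ | Each has $T_r$ entries, all at least $1/T_r$, and one of them is $2/3>1/T_r$. |

In each case the given inequality, read with $z=\mathbf 1$, is tight at $p$, and all other inequalities of $Q$ are strict. Thus $F_1$ contains a neighbourhood of $p$ in the corresponding hyperplane, and $\dim F_1=Nn-1$.

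*Step 2: the free times.* Let $v^t$ arise from the all-ones schedule by cancelling time $t$. It is a schedule because every $T_i\ge2$. It is tight for every inequality (2), and for $z_s\le1$ whenever $s\ne t$. So all $n$ times are free for $\operatorname{conv}S$ and for the faces (2), and $n-1$ times are free for the faces (3).

Now let $F$ be defined by (1) or (4) for part $r$, and let $t$ be any time. By Lemma 2, the point $p$ is a convex combination, with positive weights, of binary points of $Q$. The inequality is tight at all of them, since it is tight at $p$. As $p_{rt}<1$, one of them, say $y$, has $y_{rt}=0$. Replacing row $r$ of $v^t$ by row $r$ of $y$ therefore gives a schedule with $z=\mathbf 1-e_t$. This schedule lies in $F$, because the inequality involves row $r$ only. Again all $n$ times are free.

Lemma 1 now gives the lower bounds $Nn+n$ for $\operatorname{conv}S$, $Nn+(n-1)$ for the faces (3), and $(Nn-1)+n$ for the faces (1), (2), and (4). □

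Proposition 3 covers every necessary constraint. Indeed, if $T_i=2$, then each time $t$ lies in an $i$-window $\{t,s\}$, and (1)–(3) already imply $x_{it}\ge1-x_{is}\ge1-z_s\ge0$. As noted in [1], the hypothesis $T_i\ge2$ cannot be dropped, since $T_i=1$ forces $z=\mathbf 1$.

### 3.3 A further class of inequalities

Let $i$ and $j$ be parts with $2\le T_j<T_i$. Let $W=\{a,\dots,b\}$ be an $i$-window, and put $I=W\setminus\{a,b\}$. Proposition 11 of [1], whose proof is omitted there, asserts that

$$z_a+\sum_{t\in I}(x_{it}+x_{jt})+z_b\ge2 \tag{5}$$

defines a facet whenever $T_i\le2T_j-1$ and all life limits are at least two. This fails, for example, when $T_i=5$ and $T_j=3$. The exact condition is given next. For its sufficiency we use the coefficient method of [1].

**Proposition 4 (the two-part inequalities).** *Suppose that all life limits are at least two and that $T_j<T_i$. Then* (5) *is valid for $\operatorname{conv}S$, and it defines a facet if and only if $T_i=T_j+1$.*

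**Proof.** Write $u=\sum_{t\in I}x_{it}$ and $w=\sum_{t\in I}x_{jt}$. By (1) and (2), every schedule satisfies

$$z_a+u+z_b\ge1,\qquad z_a+w\ge1,\qquad w+z_b\ge1 .$$

Adding these and $u\ge0$ shows that the left-hand side of (5), an integer, is at least $3/2$. Hence (5) is valid. Let $F$ be the face it defines.

If $T_i\ge T_j+2$, then $I$ contains a $j$-window. In that case (5) is the sum of the valid inequalities $z_a+u+z_b\ge1$ and $w\ge1$. So $F$ satisfies two independent equations and, by full-dimensionality, is not a facet.

Now let $T_i=T_j+1$, so that $|I|=T_j-1\ge1$. A binary row $k$ satisfies (1) exactly when it has no $T_k$ consecutive zeros. For each $s\in I$, the following are therefore schedules in $F$:

- $A$, with $x_{it}=x_{jt}=0$ for $t\in I$ and all other entries one;
- $B^s$, obtained from $A$ by cancelling $b$ and setting $x_{js}=1$;
- $C^s$, obtained from $A$ by cancelling $a$ and setting $x_{js}=1$;
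- $D^s$, obtained from $A$ by cancelling both $a$ and $b$ and setting $x_{is}=x_{js}=1$.

Each of the following changes, made on its own, gives another schedule in $F$:

- In $A$, set to zero one $x_{kt}$ with $k\notin\{i,j\}$, or $x_{ia}$, or $x_{ib}$; or cancel one time in $I$.
- In $B^{a+1}$, set to zero $x_{ja}$, or one $x_{it}$ or $x_{jt}$ with $t<a$; or cancel one time $t<a$.
- In $C^{b-1}$, set to zero $x_{jb}$, or one $x_{it}$ or $x_{jt}$ with $t>b$; or cancel one time $t>b$.

Consider a linear equation with right-hand side $\rho$ that holds on $F$. The changes above, taken in order, show that every variable absent from (5) has coefficient zero.

Among the variables of (5), those equal to one in $A$, $B^s$, $C^s$, and $D^s$ are, respectively,

$$\{z_a,z_b\},\qquad\{z_a,x_{js}\},\qquad\{z_b,x_{js}\},\qquad\{x_{is},x_{js}\}.$$

The coefficients in each pair sum to $\rho$. The first three pairs force the coefficients of $z_a$, $z_b$, and $x_{js}$ to equal $\rho/2$, and the fourth then does the same for $x_{is}$. So the equation is a multiple of (5) written as an equality, and $F$ is a facet. □

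## 4 Conclusions

The integrality property of the replacement model follows from one rounding formula. When all life limits are at least two, that property also yields the dimension of the replacement polytope and all its basic facets. The only further ingredients are the constant point $2/3$, three modifications of it, and the cancellation of a single maintenance occasion.
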